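\documentclass[11pt]{llncs}

\usepackage{amsmath, amssymb, cite}
\spnewtheorem{problemEnv}{Problem}{\bfseries}{\itshape}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\Q}{\operatorname{Q}}
\newcommand{\modul}{\textup{\textsc{Modularity}}}
\newcommand{\edgecol}{\textup{\textsc{Cubic Edge Coloring}}}

\begin{document}

\title{Maximizing Modularity is as hard as Coloring Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Brandes et al.\ proved that it is strongly NP-complete to decide whether a
simple unweighted graph has a clustering whose modularity reaches a given
bound. We give a short proof of their theorem. Take the edges of a cubic
graph as vertices, and join two of them if they are disjoint. One
application of the Cauchy--Schwarz inequality bounds the modularity of the
resulting graph, and the clusterings that attain the bound are exactly the
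3-edge-colorings of the cubic graph.
\end{abstract}

\section{Introduction}

The \emph{modularity} index of Newman and Girvan~\cite{ng} is a standard
objective for dividing a network into communities. It is usually optimized
by heuristics, and for good reason: Brandes, Delling, Gaertler, G\"orke,
Hoefer, Nikoloski and Wagner~\cite{brandes06,brandes08} showed that the
associated decision problem is strongly NP-complete. They encode
\textsc{3-Partition} in a graph built from large cliques, and determine the
shape of its optimal clusterings by three successive exchange arguments.

Other reductions have since been found in pursuit of finer hardness
results. The closest to ours is that of DasGupta and Desai~\cite{dd}, who
prove APX-hardness on complements of cubic graphs. It starts from an explicit
inapproximability gap for independent sets and distinguishes cases by the
number and sizes of large clusters. Dinh, Li and Thai~\cite{dlt} rule out
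every constant approximation factor. Their short reduction from
\textsc{Partition} needs exponentially large weights, and their reduction
from \textsc{Max-Cut} needs parallel edges. Meeks and Skerman~\cite{ms}
derive parameterized hardness from a special case of
\textsc{Equitable Connected Partition}.

In this paper, we obtain the theorem of Brandes et al.\ from the
NP-completeness of edge coloring~\cite{holyer}, which takes the place of
\textsc{3-Partition} and is the only result we import. The proof has no
gadgets, exchange arguments or case distinctions. It rests on one estimate
for a single cluster, which is linear in the size of the cluster and
therefore sums to the same value over every clustering.

Two ingredients have earlier sources. Passing to the complement of a sparse
regular graph and estimating its clusters individually is an idea
of~\cite{dd}. Our Cauchy--Schwarz step is the inequality behind Hoffman's
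ratio bound (see~\cite{haemers}), specialized to line graphs. The relation
between Hoffman's bounds for line graphs and partitions into perfect
matchings is known; see~\cite[Sect.~3.4]{abv}.

\section{Modularity}

All graphs are undirected, unweighted and simple. Let $G=(V,E)$ have $n$
vertices and $m\ge 1$ edges. A \emph{clustering} $\CC$ of $G$ is a partition
of $V$ into any number of nonempty sets, called \emph{clusters}. Writing
$E(C)$ for the set of edges with both ends in $C\subseteq V$, we define the
\emph{contribution} $q(C)$ of a cluster and the \emph{modularity} $\Q(\CC)$
of a clustering by
\begin{equation}\label{eq:def}
 q(C)=\frac{|E(C)|}{m}-\left(\frac{\sum_{v\in C}\deg(v)}{2m}\right)^2,
 \qquad
 \Q(\CC)=\sum_{C\in\CC}q(C)~.
\end{equation}

\section{NP-Completeness}

The decision problem is the same as in~\cite{brandes06}.

\begin{problemEnv}[\modul]
The input is a graph $G$ and a rational number $K$. Decide whether some
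clustering $\CC$ of $G$ satisfies $\Q(\CC)\ge K$.
\end{problemEnv}

A graph is \emph{cubic} if all its degrees equal three, and a \emph{perfect
matching} is a set of edges that covers each vertex exactly once. We reduce
from the following problem, which Holyer~\cite{holyer} proved NP-complete.

\begin{problemEnv}[\edgecol]
The input is a simple cubic graph $H$. Decide whether its edges can be
colored with three colors so that edges with a common endpoint receive
different colors.
\end{problemEnv}

Such a coloring is the same as a partition of the edges into perfect
matchings. Indeed, each of the three colors must occur exactly once at each
vertex. Conversely, a partition into perfect matchings has exactly three
parts, because $H$ is cubic.

Let $H$ be a cubic graph with $n$ edges and vertex set $W$, so that
$|W|=2n/3$ and $n\ge 6$. We transform it into the complement $G(H)$ of its
line graph:
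\begin{quote}
The vertices of $G(H)$ are the $n$ edges of $H$, and two of them are
adjacent if and only if they have no common endpoint.
\end{quote}
Each edge of $H$ meets exactly four others. Thus $G(H)$ is $(n-5)$-regular,
and its number $m$ of edges satisfies $2m=n(n-5)>0$. For example, $G(K_4)$
consists of three disjoint edges, one for each perfect matching of $K_4$.

A cluster in $G(H)$ is a set of edges of $H$. The following lemma bounds its
contribution and singles out the perfect matchings.

\begin{lemma}\label{lem:cluster}
Every nonempty set $C$ of vertices of $G(H)$ satisfies
\[ q(C)\le\frac{|C|}{3m}~, \]
with equality if and only if $C$ is a perfect matching of $H$.
\end{lemma}
\begin{proof}
Let $c=|C|$, and for $w\in W$ let $x_w$ be the number of members of $C$ with
endpoint $w$, so that $\sum_w x_w=2c$. Since $H$ is simple,
\[ p=\sum_{w\in W}x_w(x_w-1)\ \ge\ 0 \]
counts the ordered pairs of distinct members of $C$ with a common endpoint.
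All other pairs of distinct members are adjacent in $G(H)$, so
$2|E(C)|=c(c-1)-p$. As all degrees are $n-5$ and $2m=n(n-5)$,
Eq.~\eqref{eq:def} becomes
\begin{equation}\label{eq:q}
 2m\,q(C)=c(c-1)-p-\frac{n-5}{n}\,c^2=\frac{5c^2}{n}-c-p~.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
 \frac{6c^2}{n}=\frac{(2c)^2}{|W|}\le\sum_{w\in W}x_w^2=2c+p~.
\end{equation}
Substituting~\eqref{eq:cs} into~\eqref{eq:q} gives
\[
 2m\,q(C)\ \le\ \frac56\,(2c+p)-c-p\ =\ \frac{2c}{3}-\frac{p}{6}
 \ \le\ \frac{2c}{3}~,
\]
which is the claimed bound. The first inequality is tight exactly when all
$x_w$ are equal, and the second exactly when all $x_w$ lie in $\{0,1\}$.
Since $C$ is nonempty, both are tight if and only if $x_w=1$ for every
$w\in W$.
\qed\end{proof}

It only remains to add up the contributions.

\begin{theorem}
\modul\ is NP-complete in the strong sense, even for $(n-5)$-regular graphs
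on $n$ vertices.
\end{theorem}
\begin{proof}
The problem lies in NP, because a clustering is a certificate and
Eq.~\eqref{eq:def} can be evaluated exactly in polynomial time.

Map an instance $H$ of \edgecol\ to the graph $G(H)$ and the bound
\[ K(H)=\frac{n}{3m}=\frac{2}{3(n-5)}~. \]
By Lemma~\ref{lem:cluster}, every clustering $\CC$ of $G(H)$ satisfies
\[ \Q(\CC)\ \le\ \sum_{C\in\CC}\frac{|C|}{3m}\ =\ K(H)~, \]
with equality if and only if every cluster is a perfect matching of $H$.
Hence a clustering with $\Q(\CC)\ge K(H)$ exists if and only if the edges of
$H$ can be partitioned into perfect matchings, that is, if and only if $H$
is a yes-instance of \edgecol.

The only number in the constructed instance is $K(H)$, whose numerator and
denominator are less than $3n$. The reduction therefore takes polynomial
time even when they are written in unary, which gives NP-completeness in the
strong sense.
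\qed\end{proof}

\section{Conclusion}

On the complement of the line graph of a cubic graph, modularity reaches
$2/(3(n-5))$ precisely at the 3-edge-colorings. This yields the theorem of
Brandes et al.\ in full, and it covers weighted graphs as well, since unit
weights are a special case. A clustering that reaches the bound has exactly
three clusters, so the same proof applies if the number of clusters must be
exactly three, or at most $t$ for any $t\ge3$. Our argument concerns exact
optimization; for hardness of approximation and for parameterized hardness
we refer to~\cite{dd,dlt,ms}.

\end{document}
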